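\documentclass[twoside, onecolumn, 10pt]{article}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathscr R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\pf}{\noindent{\bf Proof.} \ }
\newcommand{\epf}{\qquad $\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Nearly optimal limits on algorithms and analytical formulas for the minimal rank and inertia of a matrix subject to a fixed number of linear matrix inequalities}
\end{center}
\begin{center}
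Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract.} \ {\small
The minimal rank of a Hermitian solution of one consistent inequality $BXB^{*}\succcurlyeq A$ is the number of positive eigenvalues of $A$. For $k$ such inequalities, the sum of these $k$ numbers gives the minimal rank, and the minimal positive inertia, within a factor $k$. We prove that for every sufficiently large fixed $k$ this estimate is optimal up to a power of $\log k$, even for inequalities $X\succcurlyeq A_i$. Approximating the minimal rank within a factor $k/(\log k)^{O(1)}$ is NP-hard. No algorithm, whatever its running time, approximates within that factor the limiting minimal rank per copy of the system $X\succcurlyeq A_i\otimes I_d$ as $d\to\infty$. It follows, with no complexity assumption, that no formula with rational coefficients in ranks and inertias of block matrices comes within that factor of the minimal rank. The proofs rest on a theorem on sums of $k$ subspaces, which we derive from Kazhdan's property (T) and quantum-proof randomness extractors.

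\medskip

\noindent {\em Key Words}: LMI; rank; inertia; L\"owner partial ordering; hardness of approximation; undecidability; randomness extractor

\medskip

\noindent {\em Mathematics Subject Classifications:} 15A39; 15A45; 15B57; 68Q17; 90C22; 90C60}

\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\C_{\rm H}^{n}$ is the space of Hermitian matrices of order $n$, with the L\"owner ordering $\succcurlyeq$;
\item[] $r(A)$ and $\R(A)$ are the rank and the range of $A$, and $i_{+}(A)$ counts the positive eigenvalues of a Hermitian $A$;
\item[] $\|A\|$, $\|A\|_1$ and $\|A\|_2$ are the operator, trace and Frobenius norms;
\item[] $P_Y$ is the orthogonal projector onto a subspace $Y$, and $L\ominus Y=L\cap Y^{\perp}$;
\item[] all spaces are finite-dimensional, and $\log k$ is taken to base $2$.
\end{enumerate}

Tian \cite{Ti} found analytical formulas for the extremal ranks and inertias of a function $A_0-B_0XB_0^{*}$ subject to one linear matrix inequality (LMI) $BXB^{*}\succcurlyeq A$. He closed by asking for the same quantities under a system of consistent LMIs
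\begin{equation}
B_1XB_1^{*}\succcurlyeq A_1,\ \ldots,\ B_kXB_k^{*}\succcurlyeq A_k,\qquad X\in\C_{\rm H}^{n}.
\label{sys}
\end{equation}
The basic case of this question is the minimization of $r(X)$ or $i_{+}(X)$. These two minima coincide, because the positive part of a solution is again a solution. For $k=1$ they equal $i_{+}(A_1)$ \cite[Theorem 5.1]{Ti}. A sum of positive semi-definite solutions of the separate LMIs solves the whole system, so
\begin{equation}
\max_{i} i_{+}(A_i)\ \leqslant\ \min r(X)=\min i_{+}(X)\ \leqslant\ i_{+}(A_1)+\cdots+i_{+}(A_k).
\label{triv}
\end{equation}
The right-hand side is thus correct within a factor $k$, although it ignores all interaction among the constraints. We ask how much of that interaction can be captured.

\begin{problem}\label{P1}
{\rm For fixed $k$, within what factor can a polynomial-time algorithm approximate the minimum in (\ref{triv})?}
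\end{problem}

\begin{problem}\label{P2}
{\rm For fixed $k$, within what factor can a formula in ranks and inertias of block matrices, however long, approximate that minimum?}
\end{problem}

We show that for large $k$ both answers lie between $k/(\log k)^{O(1)}$ and $k$, the first provided ${\rm P}\neq{\rm NP}$, and the second for formulas with rational coefficients. The lower bounds hold already when every $B_i=I_n$. For $\bA=(A_1,\ldots,A_k)$ put
$$
\mu(\bA)=\min\{\,r(X)\ |\ X\succcurlyeq A_1,\ldots,X\succcurlyeq A_k\,\},\qquad
\mu_{\infty}(\bA)=\lim_{d\to\infty}\frac{\mu(\bA\otimes I_d)}{d}.
$$
Direct sums of solutions show that $\mu(\bA\otimes I_d)$ is subadditive in $d$, so the limit exists and is an infimum. If every $A_i$ has exactly $\rho$ positive eigenvalues, then $\rho\leqslant\mu_\infty\leqslant\mu\leqslant k\rho$. Theorems \ref{NP} and \ref{RE} give absolute constants $C$ and $k_0$ such that, for each fixed $k\geqslant k_0$, distinguishing
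$$
\mbox{a value at most } (\log k)^{C}\rho \qquad\mbox{from}\qquad \mbox{a value at least } k\rho/256
$$
is NP-hard for $\mu$ and undecidable for $\mu_\infty$.

The closest earlier work is the following.
\begin{enumerate}
\item[(i)] Exact solutions of rank problems are known for special LMIs, as in \cite{MP,Ti}.
\item[(ii)] A feasible system of $k$ \emph{scalar} linear constraints on $X\succcurlyeq0$ has a solution of rank $O(\sqrt k)$ \cite{Ba,Pa}.
\item[(iii)] Many rank minimization problems are hard to approximate \cite{BFS,CH,GRT}. In these results the number of constraints, or of unknown parameters, grows with the input, and no bound such as (\ref{triv}) is available.
\item[(iv)] The entangled value of a two-player game is uncomputable \cite{JNVWY}, and the validity of linear rank inequalities was recently shown to be undecidable \cite{Un}.
\end{enumerate}
We know of no published inapproximability result for (\ref{sys}) with $k$ fixed.

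The main difficulty is that a low-rank solution need not respect any combinatorial structure built into the data. We must force such structure on every solution of rank up to a constant fraction of $k\rho$, using only $k$ constraints. Three known results serve this purpose.

\begin{lemma}[Kazhdan; see \cite{BHV}]\label{LT}
Let $\Gamma={\rm SL}_3({\mathbb Z})$, and let $\gamma_1,\ldots,\gamma_6$ be its generators $I_3+e_ie_j^{*}$, $i\neq j$. There is an $\varepsilon_0\in(0,1)$ such that, for every unitary representation $\pi$ of $\Gamma$ and every vector $\xi$ orthogonal to the fixed vectors, $\|\pi(\gamma_j)\xi-\xi\|\geqslant\varepsilon_0\|\xi\|$ for some $j$.
\end{lemma}

The next lemma is the matrix form of the statement that Trevisan's extractor, with a seed of logarithmic length and error $1/8$, is strong against quantum side information.

\begin{lemma}[{\cite[Section 5]{DPVR}}]\label{LE}
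There is a constant $C_1$ such that, for all large $\ell$ and $1\leqslant t\leqslant\ell^{1/4}$, some list of at most $\ell^{C_1}$ maps $f:\F_2^{\ell}\to\F_2^{t}$ has the following property. Let $\omega_x\succcurlyeq0$, $x\in\F_2^\ell$, be matrices of any common order, with sum $\omega$. Suppose that some $\sigma$ satisfies $\omega_x\preccurlyeq\sigma$ for all $x$ and $\tr\sigma\leqslant2^{-\ell^{2/3}}\tr\omega$. Then, on average over the list,
\begin{equation}
\sum_{y\in\F_2^t}\Big\|\sum_{f(x)=y}\omega_x-2^{-t}\omega\Big\|_1\leqslant\frac14\tr\omega.
\label{ext}
\end{equation}
\end{lemma}

\begin{lemma}[\cite{PS}]\label{LPS}
If $A,B\succcurlyeq0$, then $\|A^{1/2}-B^{1/2}\|_2^2\leqslant\|A-B\|_1$.
\end{lemma}

Section 2 proves the theorem on sums of subspaces, which is the main new tool. Section 3 uses it to turn a projection game into $k$ LMIs. Sections 4 and 5 treat Problems \ref{P1} and \ref{P2}.

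\section{Sums of unitary images of $k$ subspaces}

In this section and the next, $k=2^t$, where $t$ exceeds a sufficiently large absolute constant, and the index $i$ runs over $\F_2^t$. Put
$$
\ell=3t^4,\qquad b=2^{\ell},\qquad \theta=\frac{2^{-\ell^{2/3}}}{32k},\qquad K=\theta^{-9}.
$$
These numbers depend only on $k$.

Let $\pi$ be a unitary representation of $\Gamma$ on a space $V$, and let $H=V\otimes\C^b$. Set $\gamma_7=\gamma_8=I_3$. Read $x\in\F_2^\ell$ as a word of length $\ell/3$ in $\gamma_1,\ldots,\gamma_8$, and let $\gamma(x)$ be its product. Let $(e_x)$ be the standard basis of $\C^b$, and put
$$
\widehat e_x=b^{-1/2}\sum_{z}(-1)^{x\cdot z}e_z,\qquad W=\sum_x\pi(\gamma(x))\otimes e_xe_x^{*}.
$$
We use four resolutions $(\Pi_x)_{x\in\F_2^\ell}$ of the identity of $H$ into orthogonal projectors:
\begin{equation}
I\otimes e_xe_x^{*},\qquad I\otimes\widehat e_x\widehat e_x^{\,*},\qquad W(I\otimes e_xe_x^{*})W^{*},\qquad W(I\otimes\widehat e_x\widehat e_x^{\,*})W^{*}.
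\label{res}
\end{equation}
(The first and third coincide; listing both keeps the proof symmetric.) A resolution and a map $f$ from Lemma \ref{LE} determine the $k$ unitary operators
\begin{equation}
U_{s,i}=\sum_x(-1)^{i\cdot f(x)}\,\Pi_x,\qquad i\in\F_2^t.
\label{U}
\end{equation}
Here $s=1,\ldots,h$ numbers the choices of resolution and map, so that
\begin{equation}
h\leqslant4\ell^{C_1}=(\log k)^{O(1)}.
\label{h}
\end{equation}

Three properties follow from the definition. If $Z\subseteq V$ is $\Gamma$-invariant, then each $U_{s,i}$ preserves $Z\otimes\C^b$. If $\pi$ is a permutation representation, then the $U_{s,i}$ are rational matrices. Replacing $\pi$ by $\pi\otimes I_d$ replaces $U_{s,i}$ by $U_{s,i}\otimes I_d$.

\begin{theorem}\label{main}
Let $Y_i\subseteq H$, $i\in\F_2^t$, be subspaces of the same dimension $\rho\geqslant1$, and suppose that
\begin{equation}
\dim\sum_iU_{s,i}Y_i\leqslant\frac{k\rho}{128}\qquad(s=1,\ldots,h).
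\label{small}
\end{equation}
Then there are a $\Gamma$-invariant subspace $Z\subseteq V$ and an index $i$ such that
$$
\dim(Z\otimes\C^b)\leqslant K\rho,\qquad \dim\big(Y_i\cap(Z\otimes\C^b)\big)\geqslant\rho/2.
$$
\end{theorem}

The threshold in (\ref{small}) is linear in $k$, the number $h$ is polylogarithmic, and $K$ does not depend on $\pi$ or $\rho$.

The proof combines several ideas from elsewhere. Property (T) was used to expand subspaces in \cite{LZ}, and operators like $W$ occur in the quantum expanders of \cite{BST}. Measurements in a few bases are composed with extractors in \cite{BFW,FHS}. Step 4 below is a form of the duality between privacy amplification and decoding \cite{Re}. The first lemma is a scaling argument in the manner of \cite{Fo}.

For a unital $*$-algebra $\cA_j$ of operators on $H$, let $\cE_j$ be the orthogonal projection onto $\cA_j$ for the Frobenius inner product. This map is positive and trace-preserving, and $\cE_j(STS')=S\,\cE_j(T)S'$ for $S,S'\in\cA_j$.

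\begin{lemma}\label{scale}
Let $\cA_0$ be a unital $*$-algebra on $H$, and let $Y_i\subseteq H$ be $k$ subspaces of dimension $\rho$. At least one of the following is true.
\begin{enumerate}
\item[{\rm(a)}] Some $G\in\cA_0$ and some $i$ satisfy $\dim\ker G\leqslant K\rho$ and $\dim(Y_i\cap\ker G)\geqslant\rho/2$.
\item[{\rm(b)}] There are $T\in\cA_0$ and operators $0\preccurlyeq R_i\preccurlyeq I$ with $\R(R_i)\subseteq TY_i$, whose mean $R=k^{-1}\sum_iR_i$ satisfies $\tr R>\rho/2$ and $\cE_0(R)\preccurlyeq K^{-1}I$.
\end{enumerate}
\end{lemma}

\pf Let $M_i:\C^\rho\to H$ be an isometry onto $Y_i$. For $c>0$ consider
$$
\psi(G)=\frac1k\sum_i\ln\det(I+cM_i^{*}GM_i)+\frac1K(\tr G-\ln\det G)
$$
on the positive definite elements of $\cA_0$. The first term is nonnegative, and the second has compact sublevel sets. Hence $\psi$ has a minimizer $G=G_c$. Put
$$
R_i=c\,G^{1/2}M_i(I+cM_i^{*}GM_i)^{-1}M_i^{*}G^{1/2}.
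$$
Then $0\preccurlyeq R_i\preccurlyeq I$. For Hermitian $S\in\cA_0$, the derivative of $\psi(G^{1/2}(I+\varepsilon S)G^{1/2})$ at $\varepsilon=0$ is $\tr(SR)+K^{-1}\tr(S(G-I))$. It vanishes, so
$$
\cE_0(R)=K^{-1}(I-G).
$$
In particular $\cE_0(R)\preccurlyeq K^{-1}I$ and $G\preccurlyeq I$. If $\tr R>\rho/2$ for some $c$, then (b) holds with $T=G^{1/2}$.

Otherwise let $c\to\infty$ along a sequence for which $G_c$ converges to some $G_\infty$. Then $0\preccurlyeq G_\infty\preccurlyeq I$ and $\dim\ker G_\infty\leqslant\tr(I-G_\infty)\leqslant K\rho/2$. Moreover, $\tr R_i=\sum_\lambda c\lambda/(1+c\lambda)$, where $\lambda$ runs over the eigenvalues of $M_i^{*}G_cM_i$. Therefore
$$
\liminf\tr R_i\geqslant r(M_i^{*}G_\infty M_i)=\rho-\dim(Y_i\cap\ker G_\infty).
$$
Averaging over $i$ gives (a). \epf

\begin{lemma}\label{two}
Let $\cA_0\subseteq\cA_1\cap\cA_2$ be unital $*$-algebras on $H$, and let $0<\eta\leqslant1/32$. Suppose that $\cE_1\cE_2-\cE_0$ has norm at most $\eta^2$ with respect to $\|\cdot\|_2$. If $0\preccurlyeq R\preccurlyeq I$ and $\cE_0(R)\preccurlyeq\eta^3I$, then there are $j\in\{1,2\}$ and an orthogonal projector $Q\in\cA_j$ such that
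$$
\tr(QRQ)\geqslant\tfrac14\tr R,\qquad \cE_j(QRQ)\preccurlyeq\eta I.
$$
\end{lemma}

\pf We may assume $\tau=\tr R>0$. Let $\Theta_j\in\cA_j$ be the spectral projector of $\cE_j(R)$ for $(\eta,\infty)$. From $\Theta_j\preccurlyeq\eta^{-1}\cE_j(R)$ we get $\tr\Theta_j\leqslant\tau/\eta$ and $\cE_0(\Theta_j)\preccurlyeq\eta^2I$. Thus
$$
\|\Theta_1\Theta_2\|_2^2=\tr\big(\Theta_1\,\cE_1\cE_2(\Theta_2)\big)
\leqslant\tr\big(\Theta_1\cE_0(\Theta_2)\big)+\eta^2\|\Theta_1\|_2\|\Theta_2\|_2\leqslant2\eta\tau.
$$
Put $q=\tau^{-1}\tr(R(\Theta_1+\Theta_2))$. By the Cauchy--Schwarz inequality and $\|R\|_2^2\leqslant\tau$,
$$
q^2\leqslant\tau^{-1}\tr\big(R(\Theta_1+\Theta_2)^2\big)\leqslant q+2\tau^{-1}\|R\|_2\|\Theta_1\Theta_2\|_2\leqslant q+\tfrac12.
$$
So $q\leqslant3/2$, and $\tr(R\Theta_j)\leqslant3\tau/4$ for some $j$. Take $Q=I-\Theta_j$, and note that $\cE_j(QRQ)=Q\,\cE_j(R)Q$. \epf

\noindent{\bf Proof of Theorem \ref{main}.} \ Let $\pi(\Gamma)'$ be the commutant of $\pi(\Gamma)$, and put
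$$
\cA_0=\pi(\Gamma)'\otimes I_b,\qquad \cA_1={\rm End}(V)\otimes I_b,\qquad \cA_2=W\cA_1W^{*}.
$$
Since $W$ commutes with $\cA_0$, we have $\cA_0\subseteq\cA_1\cap\cA_2$. The kernel of an element of $\cA_0$ has the form $Z\otimes\C^b$ with $Z$ invariant. Hence case (a) of Lemma \ref{scale} is the required conclusion. We assume case (b) and contradict (\ref{small}).

\medskip
\noindent{\em Step 1: the angle between $\cA_1$ and $\cA_2$.} For $S\in{\rm End}(V)$ let $\Phi(S)=\frac18\sum_{j=1}^8\pi(\gamma_j)S\pi(\gamma_j)^{*}$. Suppose that $S\perp\pi(\Gamma)'$. Then also $\Phi(S)\perp\pi(\Gamma)'$. Two of the eight summands equal $S$. By Lemma \ref{LT}, applied to the action by conjugation, another lies at distance at least $\varepsilon_0\|S\|_2$ from $S$. The parallelogram law gives
$$
\|\Phi(S)\|_2\leqslant\lambda_0\|S\|_2,\qquad \lambda_0=\tfrac18\Big(6+\sqrt{4-\varepsilon_0^2}\,\Big)<1.
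$$
The elements of $\cA_2\ominus\cA_0$ are the operators $W(S\otimes I_b)W^{*}$ with $S\perp\pi(\Gamma)'$, and
$$
\cE_1\big(W(S\otimes I_b)W^{*}\big)=\Phi^{\ell/3}(S)\otimes I_b.
$$
So $\cE_1\cE_2-\cE_0=\cE_1(\cE_2-\cE_0)$ has norm at most $\lambda_0^{t^4}$. This is at most $\theta^6$ for large $t$, because $\log(1/\theta)=O(t^{8/3})$.

\medskip
\noindent{\em Step 2: choice of the resolution.} We have $\cE_0(R)\preccurlyeq\theta^9I$. Lemma \ref{two} with $\eta=\theta^3$ gives $j$ and $Q\in\cA_j$ with $\cE_j(QRQ)\preccurlyeq\theta^3I$.

Take the first two resolutions in (\ref{res}) if $j=1$, and the last two if $j=2$. The commutant of each contains $\cA_j$, and the projection onto that commutant is $S\mapsto\sum_x\Pi_xS\Pi_x$. Since $|e_x^{*}\widehat e_z|^2=1/b$, the composition of these two projections is exactly $\cE_j$. We may therefore apply Lemma \ref{two} to $QRQ$, with $\cA_j$ as the small algebra and $\eta=\theta$. It selects one resolution $(\Pi_x)$ and a projector $Q'$ commuting with it.

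Replace $R_i$ by $Q'QR_iQQ'$ and $T$ by $Q'QT$, and let $R$ be the new mean. Now $T$ commutes with every $\Pi_x$, and
\begin{equation}
0\preccurlyeq R_i\preccurlyeq I,\qquad \R(R_i)\subseteq TY_i,\qquad \tr R>\rho/32,\qquad \|\Pi_xR\Pi_x\|\leqslant\theta.
\label{light}
\end{equation}

\noindent{\em Step 3: choice of the map $f$.} The operators $\omega_x=R^{1/2}\Pi_xR^{1/2}$ have sum $R$ and satisfy $\omega_x\preccurlyeq\theta P_{\R(R)}$. Since $r(R)\leqslant k\rho$, the trace of this upper bound is at most $\theta k\rho\leqslant2^{-\ell^{2/3}}\tr R$. So some map $f$ of Lemma \ref{LE} satisfies (\ref{ext}). Write
$$
\Pi'_y=\sum_{f(x)=y}\Pi_x,\qquad S_y=(R^{1/2}\Pi'_yR^{1/2})^{1/2}.
$$
The Cauchy--Schwarz inequality and Lemma \ref{LPS} give
$$
\Big\|k^{-1/2}\sum_yS_y-R^{1/2}\Big\|_2^2\leqslant\sum_y\big\|S_y-(R/k)^{1/2}\big\|_2^2\leqslant\tfrac14\tr R.
$$
By the triangle inequality,
\begin{equation}
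\frac1k\Big\|\sum_yS_y\Big\|_2^2\geqslant\tfrac14\tr R>\frac{\rho}{128}.
\label{fid}
\end{equation}

\noindent{\em Step 4: the dimension of the sum.} Let $U_i=\sum_y(-1)^{i\cdot y}\Pi'_y$ be the family (\ref{U}) given by these choices. Take polar decompositions $\Pi'_yR^{1/2}=\Upsilon_yS_y$, where $\Upsilon_y$ is a partial isometry with range in $\R(\Pi'_y)$. Then $\Upsilon_y^{*}R^{1/2}=S_y$ and $U_i\Upsilon_y=(-1)^{i\cdot y}\Upsilon_y$. Put
$$
\Delta=\frac1k\Big(\sum_y\Upsilon_y\Big)\Big(\sum_y\Upsilon_y\Big)^{*}\succcurlyeq0.
$$
Orthogonality of characters and (\ref{fid}) yield
$$
\sum_iU_i\Delta U_i^{*}=\sum_y\Upsilon_y\Upsilon_y^{*}\preccurlyeq I,\qquad \tr(R\Delta)>\frac{\rho}{128}.
$$
Let $P$ be the projector onto $T\sum_iU_iY_i=\sum_iU_iTY_i$. By (\ref{light}), $U_iR_iU_i^{*}\preccurlyeq P$ for every $i$. Hence
$$
\dim\sum_iU_iY_i\geqslant\tr P\geqslant\sum_i\tr(PU_i\Delta U_i^{*})\geqslant\sum_i\tr(R_i\Delta)=k\tr(R\Delta)>\frac{k\rho}{128},
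$$
which contradicts (\ref{small}). \epf

\section{The $k$ LMIs of a projection game and their properties}

A \emph{projection game} $\cG$ consists of a bipartite multigraph with edge set $E$ and no isolated vertices, a finite nonempty label set $\Lambda_w$ for each vertex $w$, and a map $\varphi_e:\Lambda_u\to\Lambda_v$ for each edge $e$. In any expression involving an edge $e$, the letters $u$ and $v$ denote its left and right ends.

A \emph{perfect labelling of dimension $d$} assigns to each vertex an orthogonal decomposition $\C^d=\bigoplus_{a\in\Lambda_w}F_{w,a}$ such that $F_{u,a}\subseteq F_{v,\varphi_e(a)}$ for all $e$ and $a$. For $d=1$ this is a choice of one label per vertex that is consistent with every $\varphi_e$.

\medskip
\noindent{\em The representation.} Let $\nu=\sum_w|\Lambda_w|$ and $m=C_2\nu^4$, where $C_2$ is a large absolute integer constant. By Chebyshev's estimates, each interval $[\,2\sqrt{m\deg w},\,4\sqrt{m\deg w}\,]$ contains at least $\nu$ primes. Choose distinct primes $p_{w,a}$, $a\in\Lambda_w$, from these intervals. Let $V_{w,a}$ be the permutation representation of $\Gamma$ on the projective plane over $\F_p$, where $p=p_{w,a}$. Then
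\begin{equation}
4m\deg w\leqslant\dim V_{w,a}=p^2+p+1\leqslant32m\deg w.
\label{dimV}
\end{equation}
The action on the plane is doubly transitive, so the subspace $V^0_{w,a}$ of vectors with coordinate sum zero is irreducible. These irreducible representations have different dimensions, so they are pairwise inequivalent. Let $V=\bigoplus_{w,a}V_{w,a}$, and form $H$ and $U_{s,i}$ as in Section 2.

By (\ref{dimV}), $V^0_{w,a}$ contains $m\deg w$ orthonormal vectors of the form $\frac12(1,1,-1,-1)$ with disjoint supports. Give $m$ of them to each edge at $w$. This defines rational isometries
$$
\iota_{e,w,a}:\C^{mb}\to V^0_{w,a}\otimes\C^b\qquad(w\in\{u,v\},\ a\in\Lambda_w)
$$
with pairwise orthogonal ranges. For $y\in H$ write $y_{e,w,a}=\iota_{e,w,a}^{*}y$.

\medskip
\noindent{\em The LMIs.} We encode the maps $\varphi_e$ by linear equations, following \cite{ABSS}. Put $\rho=|E|mb$, and define a subspace $L\subseteq H$ and a map $N:H\to\bigoplus_e\C^{mb}=\C^\rho$ by
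$$
L=\sum_e\sum_{a\in\Lambda_u}\R\big(\iota_{e,u,a}+\iota_{e,v,\varphi_e(a)}\big),\qquad (Ny)_e=\sum_{c\in\Lambda_v}y_{e,v,c}.
$$
Every $y\in L$ satisfies
\begin{equation}
y_{e,v,c}=\sum_{\varphi_e(a)=c}y_{e,u,a}.
\label{cons}
\end{equation}
Choose any $a_e\in\Lambda_u$ for each edge, and set $M_0z=\sum_e(\iota_{e,u,a_e}+\iota_{e,v,\varphi_e(a_e)})z_e$. Then $M=M_0$ satisfies
\begin{equation}
\R(M)\subseteq L,\qquad NM=I,\qquad M^{*}M=2I.
\label{sec}
\end{equation}
For any such $M$ we have $NP_{\R(M)}N^{*}=\frac12I$. Therefore $\Omega=NP_LN^{*}\succcurlyeq\frac12I$. Define
\begin{equation}
A=P_LN^{*}\big(\Omega-\tfrac13I\big)^{-1}NP_L-P_L,\qquad
J_i=\left[\begin{array}{c}U_{1,i}\\ \vdots\\ U_{h,i}\end{array}\right],\qquad A_i=J_iAJ_i^{*}.
\label{Ai}
\end{equation}
The tuple $\bA(\cG)=(A_i)$ consists of $k$ rational symmetric matrices. For fixed $k$ the list of maps in Lemma \ref{LE} is a fixed finite object, so $\bA(\cG)$ is computable from $\cG$ in polynomial time.

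To study $\bA(\cG)\otimes I_d$, we tensor all the spaces above with $\C^d$ and all the maps with $I_d$, keeping their names. Thus $y_{e,w,a}\in\C^{mb}\otimes\C^d$. We put $D=\rho d$.

\begin{lemma}\label{one}
Let $d\geqslant1$ and $X\succcurlyeq0$, and fix $i$.
\begin{enumerate}
\item[{\rm(a)}] If $X\succcurlyeq A_i$, then there is a subspace $Y_i\subseteq L$ of dimension $D$ such that $J_iY_i\subseteq\R(X)$ and $\|y\|^2\leqslant3\|Ny\|^2$ for all $y\in Y_i$.
\item[{\rm(b)}] If $M$ satisfies {\rm(\ref{sec})} and $\R(J_iM)\subseteq\R(X)$, then $cX\succcurlyeq A_i$ for all large $c$.
\item[{\rm(c)}] $i_{+}(A_i)=D$.
\end{enumerate}
\end{lemma}

\pf For a subspace $S\subseteq L$, the form $A$ is negative semi-definite on $L\ominus S$ if and only if $\|(\Omega-\frac13I)^{-1/2}NP_{L\ominus S}\|\leqslant1$. Since $NP_{L\ominus S}N^{*}=\Omega-NP_SN^{*}$, this is equivalent to
\begin{equation}
NP_SN^{*}\succcurlyeq\tfrac13I.
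\label{crit}
\end{equation}
In the same way, strict inequality in (\ref{crit}) makes $A$ negative definite on $L\ominus S$.

For (a), let $S=\{y\in L\ |\ J_iy\in\R(X)\}$. Then $L\ominus S=P_LJ_i^{*}\ker X$. The form $A$ is negative semi-definite there, since $A_i$ is so on $\ker X$. Hence $B=NP_SN^{*}\succcurlyeq\frac13I$. Take $Y_i=\R(P_SN^{*})$, which has dimension $D$. For $y=P_SN^{*}z$ we have $\|y\|^2=z^{*}Bz\leqslant3z^{*}B^2z=3\|Ny\|^2$.

For (b), the subspace $S=\R(M)$ satisfies (\ref{crit}) strictly. A Schur complement in $L=S\oplus(L\ominus S)$ shows that $c'P_S\succcurlyeq A$ for large $c'$. Also $J_iP_SJ_i^{*}$ is dominated by a multiple of $X$, since its range lies in $\R(X)$.

Finally, (\ref{Ai}) shows that $i_{+}(A_i)\leqslant D$, and (a) applied to the positive part of $A_i$ gives the reverse inequality. \epf

\begin{theorem}\label{red}
Let $\cG$ be a projection game and $d\geqslant1$.
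\begin{enumerate}
\item[{\rm(a)}] If $\cG$ has a perfect labelling of dimension $d$, then some $M$ satisfying {\rm(\ref{sec})} has $\dim\sum_i\R(J_iM)\leqslant64hD$. Consequently $\mu(\bA(\cG)\otimes I_d)\leqslant64hD$.
\item[{\rm(b)}] Let $Y_i\subseteq L$ be subspaces of dimension $D$ with $\dim\sum_iJ_iY_i\leqslant kD/128$. Then there are subspaces $F_{w,a}\subseteq\C^d$, and a subspace $Y$ of one of the $Y_i$ with $\dim Y\geqslant D/2$, such that
\begin{align}
& y_{e,w,a}\in\C^{mb}\otimes F_{w,a}\quad\mbox{for all } y\in Y \mbox{ and all } e,w,a,
\label{supp}\\
& \sum_e\Big(\sum_{a\in\Lambda_u}\dim F_{u,a}+\sum_{c\in\Lambda_v}\dim F_{v,c}\Big)\leqslant K|E|d.
\label{list}
\end{align}
\end{enumerate}
\end{theorem}

\pf (a) Given the perfect labelling $(F_{w,a})$, define
$$
Mz=\sum_e\sum_{a\in\Lambda_u}\big(\iota_{e,u,a}+\iota_{e,v,\varphi_e(a)}\big)(I_{mb}\otimes P_{F_{u,a}})z_e.
$$
The vectors $(I_{mb}\otimes P_{F_{u,a}})z_e$, $a\in\Lambda_u$, are orthogonal and have sum $z_e$, so (\ref{sec}) holds. The range of $M$ lies in $Z\otimes\C^b$, where $Z=\bigoplus_{w,a}V_{w,a}\otimes F_{w,a}$ is invariant. By (\ref{dimV}),
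$$
\dim(Z\otimes\C^b)\leqslant32mbd\sum_w\deg w=64D.
$$
Every $\R(J_iM)$ lies in the direct sum of $h$ copies of $Z\otimes\C^b$. By Lemma \ref{one}(b), a large multiple of the projector onto this sum solves all $k$ LMIs.

(b) The $s$th block component of $\sum_iJ_iY_i$ is $\sum_iU_{s,i}Y_i$. Hence Theorem \ref{main} applies to $\pi\otimes I_d$, with $D$ in place of $\rho$. It gives $Z$ and $i$, and we set $Y=Y_i\cap(Z\otimes\C^b)$. By Schur's lemma,
$$
Z\cap\bigoplus_{w,a}V^0_{w,a}\otimes\C^d=\bigoplus_{w,a}V^0_{w,a}\otimes F_{w,a}
$$
for some subspaces $F_{w,a}$. This gives (\ref{supp}), because $Y\subseteq L$. Finally, (\ref{list}) follows from $b\dim Z\leqslant KD$ and $\dim V^0_{w,a}\geqslant m\deg w$. \epf

\section{NP-hardness of approximating the minimal rank and inertia}

The \emph{value} $\val(\cG)$ is the largest fraction of edges satisfying $\varphi_e(a_u)=a_v$, over all choices of labels $a_w\in\Lambda_w$.

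\begin{lemma}[\cite{ALMSS,Ra}]\label{LC}
For every $\delta>0$ it is NP-hard to distinguish projection games with $\val(\cG)=1$ from those with $\val(\cG)<\delta$.
\end{lemma}

From now on $k$ need not be a power of $2$. Using (\ref{h}), fix absolute constants $C$ and $k_0>2^{256}$ with the following property: for $k\geqslant k_0$, Sections 2 and 3 apply to $k'=2^{\lfloor\log k\rfloor}$, and $64h\leqslant(\log k)^C$. The numbers $h$ and $K$ below are those of $k'$. We extend a $k'$-tuple to a $k$-tuple by repeating one member, which does not change any of the minima. Note that $k'/128>k/256$.

\begin{theorem}\label{NP}
Fix $k\geqslant k_0$. For each of the following minima, it is NP-hard to distinguish the case where it is at most $(\log k)^C\rho$ from the case where it is at least $k\rho/256$.
\begin{enumerate}
\item[{\rm(a)}] The minimum of $r(X)$, or of $i_{+}(X)$, subject to $X\succcurlyeq A_1,\ldots,X\succcurlyeq A_k$. The input consists of rational symmetric matrices $A_i$ with $i_{+}(A_i)=\rho$.
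\item[{\rm(b)}] The minimum of $r[\,G_1-B_1X_1,\ \ldots,\ G_k-B_kX_k\,]$ over arbitrary matrices $X_1,\ldots,X_k$. The input consists of rational matrices $G_i$ and $B_i$, each $G_i$ having $\rho$ columns.
\end{enumerate}
In particular, both minima are NP-hard to approximate within a factor $k/(\log k)^{C+1}$.
\end{theorem}

\pf Take $d=1$, and let $\cG$ be an instance of Lemma \ref{LC} with $\delta=1/(16K^2)$. For (a) use $\bA(\cG)$. For (b) let the columns of $M_1$ be a rational basis of $L\cap\ker N$, and use $G_i=J_iM_0$ and $B_i=J_iM_1$. The matrices $M_0-M_1X_i$ are exactly the matrices $M$ with $\R(M)\subseteq L$ and $NM=I$.

If $\val(\cG)=1$, both minima are at most $64h\rho$ by Theorem \ref{red}(a).

Suppose instead that one of the minima is less than $k\rho/256$. Then there are subspaces $Y_i\subseteq L$ of dimension $\rho$, on each of which $N$ is injective, with $\dim\sum_iJ_iY_i\leqslant k'\rho/128$. In (a) they come from Lemma \ref{one}(a), applied to a positive semi-definite minimizer. In (b) they are the ranges of $M_0-M_1X_i$.

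Apply Theorem \ref{red}(b), and call $\{a\ |\ F_{w,a}\neq0\}$ the list of $w$. Since $\dim NY\geqslant\rho/2$, at least half of the edges $e$ admit a $y\in Y$ with $(Ny)_e\neq0$. For such an edge some $y_{e,v,c}$ is nonzero. By (\ref{cons}), so is some $y_{e,u,a}$ with $\varphi_e(a)=c$. By (\ref{supp}), the lists of $u$ and $v$ then contain a consistent pair.

By (\ref{list}), the two lists have total size greater than $4K$ on at most a quarter of the edges. Choose each label at random from its list, or arbitrarily if the list is empty. At least a quarter of the edges are then satisfied with probability at least $1/(4K^2)$ each. Hence $\val(\cG)\geqslant\delta$.

The last assertion follows because $\log k>256$. \epf

The factor $k$ is attainable in (b) as well. Indeed, with $\rho_i=r[\,G_i,\,B_i\,]-r(B_i)$, the minimum lies between $\max_i\rho_i$ and $\sum_i\rho_i$.

\section{Uncomputability of the minimal rank per copy, and limits on analytical formulas}

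A \emph{two-player game} has finite question and answer sets, a rational distribution on question pairs $(x,y)$, and a set of accepted answer pairs for each $(x,y)$. Written in a Schmidt basis, its \emph{entangled value} is
$$
\val^{*}=\sup\ {\mathbb E}_{(x,y)}\sum_{(a,c)\ {\rm accepted}}\tr(\sigma P^x_a\sigma Q^y_c).
$$
The supremum is over all dimensions, all $\sigma\succcurlyeq0$ with $\|\sigma\|_2=1$, and all measurements $(P^x_a)_a$ and $(Q^y_c)_c$. A measurement is a family of positive semi-definite matrices with sum $I$. By Naimark's dilation, projective measurements give the same supremum. A projection game is played by sending the two ends of a random edge to the two players.

\begin{lemma}[\cite{JNVWY}]\label{MIP}
From a Turing machine one can compute a two-player game, with the same question and answer sets for both players, that has the following properties.
\begin{enumerate}
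\item[{\rm(a)}] If the machine halts, there are projective measurements $(P^x_a)_a$ on some $\C^d$ such that, whenever $(x,y)$ has positive probability, $P^x_a$ commutes with $P^y_c$, and $P^x_aP^y_c=0$ for rejected $(a,c)$.
\item[{\rm(b)}] If the machine does not halt, then $\val^{*}\leqslant1/2$.
\end{enumerate}
\end{lemma}

Part (a) is the perfect ``projective, consistent and commuting'' strategy of \cite{JNVWY}; see also \cite[Theorem 1.1]{BCV}.

\begin{lemma}[\cite{DSV}]\label{rep}
There are constants $c_1,c_2>0$ such that the $j$-fold product of any projection game satisfies $\val^{*}(\cG^{\otimes j})\leqslant\big(1-c_1(1-\val^{*}(\cG))^{c_2}\big)^{j/2}$.
\end{lemma}

The next consequence uses the standard oracularization of a game. We include the proof.

\begin{lemma}\label{QLC}
Fix $\delta>0$. From a Turing machine one can compute a projection game that has a perfect labelling of some finite dimension if the machine halts, and has $\val^{*}<\delta$ otherwise.
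\end{lemma}

\pf Perfect labellings pass to products of games by taking tensor products. By Lemma \ref{rep} it is therefore enough to reach $\val^{*}\leqslant1-1/96$ in the non-halting case.

Start from the game of Lemma \ref{MIP}. If a question pair of positive probability has no accepted answers, the machine does not halt, and we output a game with two parallel edges carrying different constant maps. Otherwise, let the left vertices be the pairs $(x,y)$ of positive probability, labelled by their accepted pairs $(a,c)$. Join $(x,y)$ to the right vertices $x$ and $y$ by the two coordinate maps, with multiplicity proportional to its probability. If the machine halts, the ranges of $P^x_aP^y_c$ and of $P^x_a$ form a perfect labelling.

Now let $\sigma$ and projective measurements $(P^{xy}_{ac})$, $(Q^x_a)$ lose the new game with probability $\varepsilon$. Fix $(x,y)$. Let $\varepsilon_1$ and $\varepsilon_2$ be the probabilities of losing on its two edges, and put $P_a=\sum_cP^{xy}_{ac}$. Then
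$$
\sum_a\tr(\sigma P_a\sigma Q^x_a)=1-\varepsilon_1,\qquad \sum_a\|P_a\sigma-\sigma Q^x_a\|_2^2=2\varepsilon_1.
$$
The form $(S,T)\mapsto\tr(\sigma S\sigma T)$ is positive semi-definite on Hermitian matrices. The Cauchy--Schwarz inequality thus gives $\sum_a\tr(\sigma Q^x_a\sigma Q^x_a)\geqslant(1-\varepsilon_1)^2$. It follows that $\sum_a\|Q^x_a\sigma-\sigma Q^x_a\|_2^2\leqslant4\varepsilon_1$, and then that $\sum_a\|(P_a-Q^x_a)\sigma\|_2^2\leqslant12\varepsilon_1$.

Let both players of the original game use the measurements $Q$. On $(x,y)$ they lose with probability
$$
\sum_{(a,c)\ {\rm rejected}}\|Q^x_a\sigma Q^y_c\|_2^2\leqslant24\varepsilon_1+2\sum_{(a,c)\ {\rm rejected}}\|P_a\sigma Q^y_c\|_2^2\leqslant24\varepsilon_1+2\varepsilon_2.
$$
The average is at most $48\varepsilon$. So $\varepsilon\geqslant1/96$ if the machine does not halt. \epf

\begin{theorem}\label{RE}
Fix $k\geqslant k_0$. No algorithm, given rational symmetric matrices $A_1,\ldots,A_k$ with $i_{+}(A_i)=\rho$, distinguishes
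$$
\mu_\infty(\bA)\leqslant(\log k)^C\rho\qquad\mbox{from}\qquad\mu_\infty(\bA)\geqslant k\rho/256.
$$
In particular, no algorithm approximates $\mu_\infty$ within a factor $k/(\log k)^{C+1}$.
\end{theorem}

\pf Put
$$
\alpha=4K,\qquad \beta=\alpha K(96K)^2,\qquad \delta=\frac1{\alpha\beta(96K)^2}.
$$
Let $\cG$ be the game of Lemma \ref{QLC}, and let $\bA=\bA(\cG)$. If the machine halts, then $\mu_\infty(\bA)\leqslant64h\rho$ by Theorem \ref{red}(a). It remains to prove that, for any $d$, the inequality $\mu(\bA\otimes I_d)<k\rho d/256$ implies $\val^{*}(\cG)\geqslant\delta$.

Under this inequality, Lemma \ref{one}(a) and Theorem \ref{red}(b) give $F_{w,a}$ and $Y$, with $D/2\leqslant\dim Y\leqslant D$ and $\|y\|^2\leqslant3\|Ny\|^2$ on $Y$. Let $P_{w,a}$ be the projector of $\C^{mb}\otimes\C^d$ onto $\C^{mb}\otimes F_{w,a}$, and let $S_w=\sum_aP_{w,a}$. By (\ref{list}),
\begin{equation}
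\sum_e(\tr S_u+\tr S_v)\leqslant KD.
\label{trS}
\end{equation}
For a right vertex $v$, let $Q_v$ be the spectral projector of $S_v$ for $[0,\alpha]$. For a left vertex $u$, let $Q_u$ be that of $S_u$ for $[0,\beta]$. Then
\begin{equation}
\sum_e\tr(I-Q_v)\leqslant D/4,\qquad \sum_e\tr(I-Q_u)\leqslant KD/\beta.
\label{heavy}
\end{equation}
Let $T_{e,w,a}$ be the map $y\mapsto y_{e,w,a}$ on $Y$. These maps are contractions, they satisfy $T_{e,w,a}=P_{w,a}T_{e,w,a}$, and their squared Frobenius norms have sum at most $D$.

By (\ref{heavy}), the map $y\mapsto(Q_v(Ny)_e)_e$ agrees with $N$ on a subspace of $Y$ of dimension at least $D/4$. Its trace norm is therefore at least $D/(4\sqrt3)$. The ranks of the $T_{e,v,c}$ have sum at most $KD$ by (\ref{trS}), so
$$
\frac{D}{4\sqrt3}\leqslant\sum_{e,c}\|Q_vT_{e,v,c}\|_1\leqslant(KD)^{1/2}\Big(\sum_{e,c}\|Q_vT_{e,v,c}\|_2^2\Big)^{1/2}.
$$
Thus $\sum_{e,c}\tr(T_{e,v,c}^{*}Q_vT_{e,v,c})\geqslant D/(48K)$. On the other hand,
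$$
\sum_{e,c}\|(I-Q_u)Q_vT_{e,v,c}\|_2^2\leqslant\sum_e\tr\big((I-Q_u)Q_vS_vQ_v\big)\leqslant\frac{\alpha KD}{\beta}=\frac{D}{(96K)^2}.
$$
By the Cauchy--Schwarz inequality, the number
$$
\Xi=\sum_{e,c}\tr\big(T_{e,v,c}^{*}Q_uQ_vT_{e,v,c}\big)
$$
satisfies $|\Xi|\geqslant D/(48K)-D/(96K)=D/(96K)$. Expanding its first factor by (\ref{cons}) gives
$$
|\Xi|=\Big|\sum_{e,a}\tr\big(T_{e,u,a}^{*}P_{u,a}Q_uQ_vP_{v,\varphi_e(a)}T_{e,v,\varphi_e(a)}\big)\Big|
\leqslant D^{1/2}\Big(\sum_{e,a}\|P_{u,a}Q_uQ_vP_{v,\varphi_e(a)}\|_2^2\Big)^{1/2}.
$$
Consequently
\begin{equation}
\frac1D\sum_{e,a}\tr\big(Q_uP_{u,a}Q_u\cdot Q_vP_{v,\varphi_e(a)}Q_v\big)\geqslant\frac1{(96K)^2}.
\label{win}
\end{equation}
Each of the families $(\beta^{-1}Q_uP_{u,a}Q_u)_a$ and $(\alpha^{-1}Q_vP_{v,c}Q_v)_c$ is positive semi-definite and has sum at most $I$. Add the remainder to one member to obtain a measurement, and take $\sigma=(mbd)^{-1/2}I$. Since $D=|E|mbd$, inequality (\ref{win}) shows that this strategy wins with probability at least $\delta$. \epf

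We can now answer Problem \ref{P2}. A \emph{matrix expression} is formed from $A_1,\ldots,A_k$ and $I_n$ by sums, products, conjugate transposes, Moore--Penrose inverses, block matrices, and scalars from ${\mathbb Q}(\sqrt{-1})$. An \emph{analytical formula} is formed from the ranks of finitely many matrix expressions, and the partial inertias of Hermitian ones, by rational linear combinations, maxima and minima. It may depend on $k$, but not on $n$. This is the form of the formulas in \cite{Ti}, and of both bounds in (\ref{triv}).

\begin{corollary}\label{noformula}
For $k\geqslant k_0$, no analytical formula $F$ satisfies
\begin{equation}
\mu(\bA)\leqslant F(\bA)\leqslant\frac{k}{(\log k)^{C+1}}\,\mu(\bA)
\label{F}
\end{equation}
for all $k$-tuples of rational symmetric matrices. The same is true of every computable rational-valued function $F$ with $F(\bA\otimes I_d)=dF(\bA)$ for all $d$.
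\end{corollary}

\pf Replacing $\bA$ by $\bA\otimes I_d$ multiplies every rank and inertia in an analytical formula by $d$, and these numbers are computable. So the first assertion is a case of the second. Apply (\ref{F}) to $\bA\otimes I_d$, divide by $d$, and let $d\to\infty$. This gives (\ref{F}) with $\mu_\infty$ in place of $\mu$, contrary to Theorem \ref{RE}. \epf

Some questions are left untouched. The constant $k_0$ is very large, and the results say nothing about small $k$. We have not studied approximation of maximal inertias. Finally, the logarithmic loss comes only from the number $h$ of families in Theorem \ref{main}. A version of that construction with bounded $h$ would show that the answer to both problems has order exactly $k$.

\end{document}
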